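# Minimax limits on the value of strict inliers for selective classification with out-of-distribution detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective classification with out-of-distribution detection (SCOD) divides an abstention budget between hard inliers and outliers. If outliers are seen only inside an unlabelled "wild" mixture, the right division depends on an unknown mixing proportion. Narasimhan et al. estimate this proportion by averaging a learned density ratio over *strict inliers*, i.e., points certified to lie where no outliers occur. In this paper, we determine what such points are worth.

Suppose that the test distribution is the wild mixture, and that we have $n$ inlier and $n$ wild samples. Suppose also that we have $k$ strict inliers, drawn from an outlier-free set in a class of VC dimension $d$, with density at most $1/\gamma$ relative to the inliers. Fix a small $\gamma$ and a small lower bound on the outlier fraction, and let $d\le k\le\gamma n$. We show that the worst-case minimax error against a class of SCOD rules of bounded complexity has order
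$$\frac1{\sqrt n}+\frac{d\log(ek/d)}{\sqrt{nk}}.$$
Thus $d$ strict inliers are no better than none, up to constants, and removing the dimension takes order $d^2\log^2d$ of them. We obtain the corresponding rate for imperfect certification as well. Finally, for a suitable class, the averaging plug-in rule has error at least of order $\sqrt{d/n}$ until $k$ is *exponential* in $d$, however its scorers are trained on the inlier and wild samples.

## 1 Introduction

A deployed classifier has two reasons to abstain on an input. The input may be an in-distribution (ID) sample whose label is hard to predict, or it may be an out-of-distribution (OOD) sample. *Selective classification with OOD detection* (*SCOD*) weighs these two reasons against each other [19, 15, 6].

Narasimhan, Menon, Jitkrittum and Kumar [15] derive the Bayes-optimal SCOD rule and propose plug-in estimators for it. Since clean OOD data are rarely available, their practical algorithm follows [12] in using a wild sample from
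$$\mathbb P_{\rm mix}=\pi\,\mathbb P_{\rm in}+(1-\pi)\,\mathbb P_{\rm out}.$$
Undoing the mixing requires $\pi$. For this purpose they introduce a third sample, of *strict inliers*, over which they average a learned estimate of $\mathbb P_{\rm mix}(x)/\mathbb P_{\rm in}(x)$.

The regret bounds of [15, Lemmas 4.1 and 4.2] do not quantify the error of this last step, and it is not obvious what the third sample contributes. If strict inliers exist, then some region holds inlier mass and no outlier mass, and this alone identifies $\pi$ [2]. On the other hand, a handful of points says little about the extent of a high-dimensional region. How many strict inliers are needed before they help? And is averaging a good way to use them?

In this paper, we answer both questions when the outlier-free region belongs to a class of VC dimension $d$ (Table 1). We place no smoothness or parametric assumption on the distributions. In the model of §2, our contributions are:

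(i) We prove a lower bound for every SCOD learner, in terms of the number and purity of its strict inliers (§3.1). It holds even when the outlier-free region is the complement of a slab, the inlier distribution is known, and the Bayes-optimal rule is one of two known candidates.

(ii) We construct a class on which the plug-in rule of [15] needs $2^{\Omega(d)}$ strict inliers to improve on the rate available with none (§3.2). This holds for all scorers trained on the inlier and wild samples, and all rejection thresholds.

(iii) We give an estimator that attains the lower bound for $k\le\gamma n$ and rule classes of bounded complexity (§4). The bounds agree in $n$, $k$, $d$, the purity and the outlier fraction, logarithms included. They differ by a factor $\log(e/\gamma)$.

**Table 1.** Worst-case SCOD error with $k\le\gamma n$ perfectly certified strict inliers. The parameters $\gamma,\kappa$ of §2 are small and fixed, the rule class has bounded complexity, and $d\le\gamma n$.

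| Strict inliers | Minimax error | Plug-in rule of [15], for $1\le k\le 2^{d/4}/30$ |
|---|---|---|
| $k\le d$ | $\Theta(\sqrt{d/n})$ | $\Omega(\sqrt{d/n})$ |
| $d\le k\le d^2\log^2d$ | $\Theta\big(d\log(ek/d)/\sqrt{nk}\big)$ | $\Omega(\sqrt{d/n})$ |
| $k\ge d^2\log^2d$ | $\Theta(1/\sqrt n)$ | $\Omega(\sqrt{d/n})$ |

## 2 Background and notation

Let $\mathbb P_{\rm in}$ be a distribution on $\mathcal X\times[L]$, with $L\ge2$. We write $P$ for its marginal on $\mathcal X$, $O$ for the outlier distribution, and $M=\pi P+(1-\pi)O$ for the wild mixture. Logarithms are natural, and set classes satisfy the usual measurability conditions.

**SCOD in the wild.** Fix an outlier cost $c\in(0,1)$ and an abstention budget $b\in(0,1)$. We take the test distribution to be $M$, as when the wild data are collected in deployment. For a classifier $h$ and rejector $r\colon\mathcal X\to\{0,1\}$, the SCOD problem of [15] is
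$$\min_{h,r}\ R(h,r):=(1-c)\,\mathbb P_{\rm in}\big(y\ne h(x),\,r(x)=0\big)+c\,O(r=0)\quad\text{subject to}\quad M(r=1)\le b.\tag{1}$$

Let $\mathcal H$ be a class of pairs $(h,r)$, at least one of them feasible, and let $R^*_{\mathcal H}$ be the infimum of $R$ over its feasible members. We measure a pair by the larger of its excess risk and its budget overrun:
$$\operatorname{err}(h,r):=\max\big\{R(h,r)-R^*_{\mathcal H},\ M(r=1)-b\big\}.$$

We say that $\mathcal H$ has *complexity* $v\ge1$ if the two families of sets $\{x:r(x)=1\}$ and $\{(x,y):r(x)=0,\ h(x)\ne y\}$ have VC dimension at most $v$. For example, tuning the costs of the black-box rejector of [15], with its classifier and scores held fixed, gives $v=3$.

**Strict inliers.** Fix a class $\mathcal A$ of subsets of $\mathcal X$, and parameters $\gamma,\kappa\in(0,1]$ and $\varepsilon\in[0,1/2]$. An *instance* is a tuple $(\mathbb P_{\rm in},O,\pi,Q)$, with $Q$ a distribution on $\mathcal X$, such that:

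- **(B1)** Some *anchor set* $A^*\in\mathcal A$ has $O(A^*)=0$ and $Q(A^*)\ge1-\varepsilon$.
- **(B2)** $Q\le P/\gamma$ as measures.
- **(B3)** $1-\pi\ge\kappa$.

The learner knows $\mathcal A,\mathcal H,\gamma,\kappa,\varepsilon$. It receives independent samples
$$S_{\rm in}\sim\mathbb P_{\rm in}^{\,n},\qquad S_{\rm mix}\sim M^n,\qquad S^*_{\rm in}\sim Q^k.$$

With $\varepsilon=0$, the sample $S^*_{\rm in}$ satisfies Assumption (A2) of [15]. A positive $\varepsilon$ allows mistakes in certification. Condition (B2) holds when a screening rule, which may be arbitrarily biased, certifies a fraction $\gamma$ of the inliers. Screening $n$ inliers then yields about
$$N:=\gamma n$$
strict ones, so $k\le N$ is the natural regime.

**Mixture proportion estimation.** Blanchard et al. [2] estimate $\pi$ by minimising an empirical version of $M(A)/P(A)$ over sets $A$. They show that no uniform rate is possible without further assumptions. Scott [17] obtains a rate under an anchor-set condition; for fixed anchor mass and VC dimension $d$, that approach gives $\tilde O(\sqrt{d/n})$. Ramaswamy et al. [16] give a kernel analogue. Garg et al. [7] obtain $O(1/\sqrt n)$ when a *given* scorer has an outlier-free top bin.

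These results concern two samples, i.e., $k=0$. Averaging a learned score over known positives, as in [15], goes back to Elkan and Noto [5].

**Learnability of SCOD.** Franc et al. [6] show that SCOD is not PAC learnable from ID data alone. They propose a wild-data method, for which they do not prove a PAC guarantee. We are not aware of earlier finite-sample bounds for the three-sample setting above.

## 3 Minimax limits for SCOD with strict inliers

We first bound what any learner can extract from strict inliers. We then show that averaging can extract far less.

### 3.1 Minimax error: a product of two estimation errors

Let $\phi(t)=t\log(e/t)$, which is increasing on $[0,1]$ and has $\phi(1)=1$. Define
$$u:=\frac{d}{\max\{k,d\}},\qquad \omega:=\max\{\varepsilon,\phi(u)\},\qquad \Delta_d:=\min\left\{1,\sqrt{\frac{1+d\,\phi(\omega)}{N}}\right\}.\tag{2}$$

Intuitively, $\omega$ is the mass of a region that can contain outliers without contradicting the strict sample. There are effectively $(e/\omega)^d$ places for such a region, and the wild sample must rule out all of them.

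This difficulty arises for a simple class. On $\mathcal X=\mathbb R^d$, let
$$\mathcal A_d:=\big\{\{x:|\langle w,x\rangle|>t\}\ :\ \|w\|_2=1,\ t\ge0\big\}.$$
Each set is a union of two halfspaces, so $\mathcal A_d$ has VC dimension $O(d)$.

**Theorem 3.1.** *There is $c_1>0$, depending only on $b$ and $c$, with the following property. Let $d\ge4$, $n\ge1$, $k\ge0$, $\varepsilon\in[0,1/2]$, $\gamma\le b/8$, $\kappa\le b/4$ and $\mathcal A=\mathcal A_d$.*

*(a) For every estimator $\hat\pi$, there is an instance on which $|\hat\pi-\pi|\ge\Delta_d/460$ with probability at least $2/5$.*

*(b) There is a class $\mathcal H$ of two pairs such that every learner, whether or not its output lies in $\mathcal H$, has*
$$\operatorname{err}(\hat h,\hat r)\ \ge\ c_1\min\{1,\Delta_d/\kappa\}$$
*with probability at least $2/5$, on some instance for which $\mathcal H$ contains a Bayes-optimal solution of (1).*

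*Both parts hold for randomised procedures that are told $\mathbb P_{\rm in}$.*

All proofs are in Appendix A. This one uses the second-moment method [11] with a hidden Gaussian direction, as in [4]. We hide a little outlier mass in a thin slab that the strict inliers avoid. This changes $\pi$, and with it the choice of which of two inputs should receive the last part of the budget.

Theorem 4.1 below gives a matching upper bound. For small fixed $\gamma$ and $k\le N$, the following cases thus describe the minimax rate.

**Special case: few strict inliers.** Suppose $k\le d\le N$. Then $\Delta_d\asymp\sqrt{d/N}$, which is the rate for $k=0$.

**Special case: perfect certification.** Suppose $\varepsilon=0$ and $d\le k\le N$. Since $u\le\phi(u)\le2\sqrt u$, we have $\phi(\phi(u))\asymp u\log^2(e/u)$. Hence
$$\Delta_d\ \asymp\ \frac1{\sqrt N}+\sqrt{\frac dN}\cdot\sqrt{\frac dk}\cdot\log\frac{ek}{d}.\tag{3}$$
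The second term multiplies the errors of the two samples. This resembles the remainder of a doubly robust estimator (see, e.g., [1]), although here neither the density ratio nor $Q$ is modelled.

**Special case: dimension-free error.** For $N\ge d$, we have $\Delta_d=O(1/\sqrt N)$ precisely when
$$\max\{k,d\}=\Omega\big(d^2\log^2(ed)\big)\qquad\text{and}\qquad\varepsilon=O\Big(\frac1{d\log(ed)}\Big).$$
At the other extreme, a constant rate of certification mistakes leaves $\Delta_d\asymp\sqrt{d/N}$ for every $k$.

### 3.2 Implication: averaging over strict inliers does not suffice

Algorithm 1 of [15] uses $S_{\rm in}$ and $S_{\rm mix}$ to train a classifier $\hat h$, a confidence score $\hat s_{\rm sc}$, and an estimate $\hat q=e^{-\hat s}>0$ of $dM/dP$. It then sets
$$\hat\pi=\frac1k\sum_{x\in S^*_{\rm in}}\hat q(x).\tag{4}$$
Its budgeted version [15, Appendix D], with $\hat\pi$ also serving as the test-time inlier fraction, rejects $x$ when
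$$\sigma(x):=\frac1{\hat q(x)}\left[(1-c)\big(1-\hat s_{\rm sc}(x)\big)+c\cdot\frac{\hat q(x)-\hat\pi}{1-\hat\pi}\right]>\lambda,\tag{5}$$
for a Lagrange multiplier $\lambda$.

We call any learner of the form (4)–(5) an *averaging plug-in rule*. Its scorers may be arbitrary randomised functions of $(S_{\rm in},S_{\rm mix})$, and may use knowledge of $\mathcal A$, $\mathcal H$ and $\mathbb P_{\rm in}$. The estimate $\hat\pi$ may be clipped to an interval, and $\lambda$ may be chosen by an oracle. If $\hat\pi=1$, the rule is undefined and we count its error as $1$.

**Theorem 3.2.** *Let $\varepsilon=0$, $\gamma\le b/8$, $\kappa\le b/4$, $n\ge1$ and $1\le k\le2^{d/4}/30$. There are a finite domain, a class $\mathcal A$ of VC dimension at most $d$, and a class $\mathcal H$ of two pairs such that every averaging plug-in rule has*
$$\operatorname{err}(\hat h,\hat r)\ \ge\ c_1\min\left\{1,\frac1\kappa\sqrt{\frac dN}\right\}$$
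*with probability at least $2/5$, on some instance for which $\mathcal H$ contains a Bayes-optimal solution of (1).*

The cause is the order of operations. The function $\hat q$ is fixed before the strict inliers are seen, when exponentially many anchor sets remain plausible. One real-valued function can be informative about only a small fraction of these (Lemma A.2). This suggests using the strict inliers *first*, to decide where the other two samples should be compared.

## 4 A peeling estimator that attains the limit

Algorithm 1 keeps the anchor sets that agree with the strict sample. It then *peels* the pooled inlier and wild data: whenever a surviving set excludes a noticeable fraction of the remaining points, those points are discarded. Afterwards, all surviving sets nearly coincide on what is left, so choosing among them causes little overfitting.

Below, $B_1,B_2,B_3$ are absolute constants fixed in Appendix A.4. Hats on distributions denote empirical measures.

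> **Algorithm 1: SCOD by peeling**
>
> 1. **Pool.** Draw fair bits $z_1,\dots,z_n$. Let $X_i$ be the $i$th wild point if $z_i=1$, and the $i$th inlier otherwise.
> 2. **Initialise.** Set $T=[n]$, $V=\mathcal A$ and $\eta=B_2\,\omega\log(e/\gamma)$. Write $T_A=\{i\in T:X_i\in A\}$. If $\eta>1/2$, go to step 5.
> 3. **Screen.** Set $V=\{A\in\mathcal A:\hat Q(A^c)\le B_1\omega\}$.
> 4. **Peel.** While some $A\in V$ has $|T\setminus T_A|>\eta|T|$, replace $T$ by $T_A$.
> 5. **Mixture proportion.** Let $\hat\theta$ be the minimum of $1/2$ and the averages $|T_A|^{-1}\sum_{i\in T_A}z_i$, over $A\in V$ with $|T_A|\ge N/16$. Set $\hat\pi=\min\{1-\kappa,\ \hat\theta/(1-\hat\theta)\}$.
> 6. **Noise correction.** Set $\hat O=\hat P+(\hat M-\hat P)/(1-\hat\pi)$. Define $\hat R$ as in (1), using $\hat{\mathbb P}_{\rm in}$ and $\hat O$.
> 7. **Output.** Return a minimiser of $\hat R$ over the pairs in $\mathcal H$ with $\hat M(r=1)\le b+B_3\sqrt{v/n}$, or any pair if there are none.

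Step 5 is the minimum-ratio principle of [2, 17]. Step 4 adapts the iterative rejection of Goldwasser et al. [8], and Lee et al. [14] use a related iteration for positive-only learning. In the latter work, recovering a set to error $\eta$ takes $\tilde O(d/\eta^2)$ examples. We can afford to lose half of the anchor mass, so $\tilde O(d/\eta)$ examples suffice. Peeling the very points on which we then estimate $\pi$ also avoids a further generalisation step.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\mathcal A$ have VC dimension at most $d\ge1$, let $\mathcal H$ have complexity $v$, and let $0\le k\le N$. On every instance, with probability at least $9/10$, Algorithm 1 satisfies*
$$|\hat\pi-\pi|\le C\log(e/\gamma)\,\Delta_d,\qquad \operatorname{err}(\hat h,\hat r)\le\frac C\kappa\left(\sqrt{\frac vn}+\log(e/\gamma)\,\Delta_d\right).$$

Multiplying $d$ by a constant changes $\Delta_d$ by at most a constant factor, and $\operatorname{err}\le1$ always. Thus, for bounded $v$ and in their common parameter range, Theorems 3.1 and 4.1 agree up to a factor $O(\log(e/\gamma))$.

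**Example 4.2 (Gap to averaging).** Take the setting of Theorem 3.2 with $\gamma$ fixed, $d$ large, $k=\lceil d^2\log^2d\rceil$ and $N\ge\max\{k,d/\kappa^2\}$. Algorithm 1 has error $O(1/(\kappa\sqrt N))$. Every averaging plug-in rule has worst-case error $\Omega(\sqrt d/(\kappa\sqrt N))$. Averaging therefore needs $\Omega(d)$ times more wild data, or exponentially many strict inliers, to reach the same guarantee.

## 5 Discussion and future work

We have determined the worst-case value of strict inliers for SCOD in the wild, and shown that averaging over them can forfeit all of it. The gain matters most when the rule class is much simpler than the outlier-free region, as in post-hoc tuning of a rejector. For $v\ge d$ and fixed $\gamma$, the term $\sqrt{v/n}$ dominates our upper bound.

Several questions remain open. We have not closed the factor $\log(e/\gamma)$. For $k>N$, one may discard strict inliers; this attains the lower bound up to the same factor if $N\ge d^2\log^2(ed)$, but we have not determined the rate otherwise. Our lower bounds use specific anchor classes, and other classes may be easier. Finally, Algorithm 1 searches over $\mathcal A$ and $\mathcal H$, and we make no claim about its running time or empirical performance.

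## Appendix A: Proofs

### A.1 A construction shared by both lower bounds

Assume $\gamma\le b/8$ and $\kappa\le b/4$. Let $\mathcal X$ be the disjoint union of a set $\mathcal X_0$, carrying a distribution $G$, and four points $x_o,x_h,x_s,x_e$. These play the roles of an outlier, a hard inlier, a suspect input and an easy inlier. Fix $\delta\in(0,1/4]$, and put
$$\pi_0=1-\kappa,\qquad\tau=\frac{\min\{b,1-b\}}4,\qquad\alpha=\frac{\min\{c,1-c\}}4,\qquad m=\frac{\alpha\tau}c,$$
$$\rho=\frac{\kappa(\pi_0-\delta)}{(\kappa+\delta)\pi_0}\in(0,1),\qquad\nu=\frac{\pi_0\,\alpha(1+\rho)}{2(1-c)}\le\frac14.$$

**The null.** Take $\pi=\pi_0$ and the following distributions. Only labels 1 and 2 occur.

| | $\mathcal X_0$ | $x_o$ | $x_h$ | $x_s$ | $x_e$ |
|---|---|---|---|---|---|
| $M_0$ | $2\gamma\pi_0\,G$ | $b-\tau-2\gamma\pi_0$ | $\tau$ | $\tau$ | $1-b-\tau$ |
| $O_0$ | $0$ | $1-m$ | $0$ | $m$ | $0$ |
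| $\mathbb P_{\rm in}(y=2\mid x)$ | $1/2$ | $1/2$ | $\nu$ | $0$ | $0$ |

We have $M_0(x_o)\ge b/2\ge\kappa$ and $m\le\tau$. Hence $P:=(M_0-\kappa O_0)/\pi_0$ is a distribution. It equals $2\gamma G$ on $\mathcal X_0$, so every $Q\le2G$ satisfies (B2).

**The alternatives.** Let $F$ be a distribution on $\mathcal X_0\cup\{x_o\}$. Keep $\mathbb P_{\rm in}$, and take $\pi=\pi_0-\delta$ and
$$O_F=\frac{\kappa O_0+\delta(P-2\gamma G)+2\gamma\delta F}{\kappa+\delta}.$$
This is a distribution, (B3) holds, and the wild mixture is
$$M_F=M_0+2\gamma\delta(F-G).$$
On $\mathcal X_0$, the only outlier mass comes from $F$. If $F,F'$ have densities $f,f'$ with respect to $G$, then
$$\int\frac{dM_F}{dM_0}\,\frac{dM_{F'}}{dM_0}\,dM_0=1+\frac{2\gamma\delta^2}{\pi_0}\int(f-1)(f'-1)\,dG.\tag{6}$$
We will use that $2/\pi_0\le8/3<3$.

Let $r_0$ accept exactly $\{x_h,x_e\}$, and let $r_1$ accept exactly $\{x_s,x_e\}$. Let $\mathcal H$ consist of these two rejectors, each paired with $h\equiv1$.

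**Lemma A.1.** *Suppose $\delta\le\alpha\kappa/2$. The pair with $r_0$ solves (1) under the null, and the pair with $r_1$ solves it under every alternative. In either case, any pair that disagrees with this optimal rejector at $x_h$ or $x_s$ has $\operatorname{err}\ge\tau\alpha\delta/(16\kappa)$.*

*Proof.* Let $\ell$ be the density with respect to $M$ of the measure
$$(1-c)\Big(1-\max_y\mathbb P_{\rm in}(y\mid x)\Big)\,dP+c\,dO.$$
Then $R(h,r)\ge\int_{r=0}\ell\,dM$, with equality for $h\equiv1$.

On $\mathcal X_0\cup\{x_o\}$, the labels are uniform and $M\le P+O$. So there, $\ell\ge\min\{(1-c)/2,\,c\}\ge2\alpha$. At the other points, direct substitution gives the values below, where $\beta=c\delta/((\kappa+\delta)\pi_0)<\alpha$.

| | $\ell(x_e)$ | $\ell(x_h)$ | $\ell(x_s)$ |
|---|---|---|---|
| Null | $0$ | $\alpha(1+\rho)/2$ | $\alpha$ |
| Alternative | $\beta$ | $\beta+\alpha(1+\rho)/2$ | $\beta+\alpha\rho$ |

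Let $\lambda\in(0,2\alpha)$ be the midpoint of $\ell(x_h)$ and $\ell(x_s)$. The rejector $r^*=\mathbf 1(\ell>\lambda)$ is $r_0$ under the null and $r_1$ under an alternative. In both cases $M(r^*=1)=b$. Hence every pair satisfies
$$R(h,r)-R(1,r^*)+\lambda\big(M(r=1)-b\big)\ \ge\ \int_{r\ne r^*}|\ell-\lambda|\,dM.$$
This shows that $(1,r^*)$ is optimal among all feasible pairs.

A disagreement at $x_h$ or $x_s$ makes the right side at least $\tau\alpha(1-\rho)/4$. Moreover, $1-\rho\ge\delta/(\kappa+\delta)\ge\delta/(2\kappa)$. The left side is at most $(1+\lambda)\operatorname{err}(h,r)$, and $\lambda\le1$. ∎

**Reduction to testing.** We use the standard argument (see, e.g., [13]). Let $\mathbf P_0$ be the law of the data and the learner's randomness under the null. Let $\bar{\mathbf P}$ be a mixture of these laws over alternatives. Suppose that success under the null implies an event $E$, and success under any alternative implies $E^c$. If
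$$|\mathbf P_0(E)-\bar{\mathbf P}(E)|\le1/5,\tag{7}$$
then $\mathbf P_0(E^c)+\bar{\mathbf P}(E)\ge4/5$. Some instance therefore has failure probability at least $2/5$.

Throughout, we take
$$c_1=\frac{\tau\alpha}{16}\min\Big\{\frac1{230},\frac\alpha2\Big\}.$$

### A.2 Proof of Theorem 3.1

Let $G$ be the standard Gaussian on $\mathbb R^d$, and put $\eta=\omega/256$. Choose $t>0$ so that each slab $C_w=\{x:|\langle w,x\rangle|\le t\}$ has $G(C_w)=\eta$. Place the four special points on a line through the origin, within distance $t$ of the origin, so that they lie in every slab. Let $\mathcal X_0$ be the rest of $\mathbb R^d$.

Under the null, take $Q=G$. Then (B1) holds with $A^*=\{x:|\langle w,x\rangle|>0\}$, for any $w$ orthogonal to the line.

We claim that for every $\delta\le\Delta_d/230$, there is a mixture of valid alternatives with
$$\chi^2(\bar{\mathbf P}\,\|\,\mathbf P_0)\le2/\sqrt3-1.\tag{8}$$
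Total variation is at most $\frac12\sqrt{\chi^2}$, so (8) gives (7) for every event. The theorem then follows:

- For (a), take $\delta=\Delta_d/230$ and $E=\{\hat\pi>\pi_0-\delta/2\}$.
- For (b), take $\delta=\min\{\Delta_d/230,\ \alpha\kappa/2\}$ and $E=\{\hat r(x_s)=1\}$, and apply Lemma A.1.

All the instances share $\mathbb P_{\rm in}$, so only the wild and strict samples contribute to (8). We prove the claim in two cases.

**Case 1: $d\,\phi(\omega)\le1$.** Here $\delta^2\le1/(160^2N)$. Use a single alternative, with $F$ the point mass at $x_o$ and $Q=G$. The null's anchor set remains valid. We have
$$\chi^2(M_F\|M_0)=\frac{2\gamma\delta^2}{\pi_0}+\frac{(2\gamma\delta)^2}{M_0(x_o)}\le4\gamma\delta^2.$$
Thus $\chi^2(\bar{\mathbf P}\|\mathbf P_0)\le e^{4N\delta^2}-1$, which gives (8).

**Case 2: $d\,\phi(\omega)>1$.** Here $\delta^2\le d\,\phi(\omega)/(160^2N)$. Draw $w$ uniformly from the unit sphere, and take
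$$F_w=G(\cdot\mid C_w),\qquad A^*=C_w^c,\qquad Q_w=\begin{cases}G&\text{if }\varepsilon\ge\phi(u),\\ G(\cdot\mid C_w^c)&\text{otherwise.}\end{cases}$$
Then $O_{F_w}(A^*)=0$ and $Q_w\le2G$. In the first case $Q_w(A^*)=1-\eta\ge1-\varepsilon$, and in the second $Q_w(A^*)=1$. So these are valid instances.

*Overlap of two slabs.* For unit vectors $w\ne\pm w'$, write
$$s=\sqrt{1-\langle w,w'\rangle^2},\qquad\Gamma=G(C_w\cap C_{w'})-\eta^2.$$
Given $\langle w,x\rangle$, the variable $\langle w',x\rangle$ is Gaussian with variance $s^2$. Its probability of lying in $[-t,t]$ is largest when its mean is zero. For a standard normal $Z$, the map $t\mapsto\Pr(|Z|\le t)$ is concave and vanishes at zero, so that probability is at most $\min\{1,\eta/s\}$. Therefore
$$\frac\Gamma\eta\ \le\ \min\{1,\eta/s\}-\eta\ \le\ \psi:=\frac{\log(1/s)}{\log(1/\eta)}.\tag{9}$$

To check the second inequality, put $y=\log(1/s)$. If $y\ge\log(1/\eta)$, then $\psi\ge1$. Otherwise, note that the convex function $\eta(e^y-1)$ vanishes at $y=0$ and is at most $1$ at $y=\log(1/\eta)$.

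*Second moment.* By (6), the one-sample likelihood ratios of the wild data for $w$ and $w'$ have inner product
$$1+\frac{2\gamma\delta^2}{\pi_0}\cdot\frac\Gamma{\eta^2}\ \le\ \exp\big(3\gamma\delta^2\psi/\eta\big).$$
For the strict data, the inner product is $1$ if $\varepsilon\ge\phi(u)$. Otherwise it is
$$1+\frac\Gamma{(1-\eta)^2}\ \le\ \exp(4\eta\psi).$$
These inner products are nonnegative. So, for independent uniform $w,w'$,
$$1+\chi^2(\bar{\mathbf P}\|\mathbf P_0)\le\mathbb E\,e^{\Lambda\psi},\qquad\Lambda=\frac{3N\delta^2}\eta+4k\eta\cdot\mathbf 1\big(\varepsilon<\phi(u)\big).$$

The first term of $\Lambda$ is at most $0.03\,d\log(e/\omega)\le\frac d{32}\log(1/\eta)$. If the second term is present, then $\eta=\phi(u)/256\le\sqrt{u/e}$. Since $k\le d/u$, that term is at most $\frac d{64}\log(e/u)\le\frac d{32}\log(1/\eta)$. As $d\ge4$, we obtain
$$\Lambda\le\frac{d-3}4\log(1/\eta),\qquad\text{so}\qquad e^{\Lambda\psi}\le s^{-(d-3)/4}.$$

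Put $a=(d-3)/2$ and $I(a)=\int_{-1}^1(1-z^2)^a\,dz$. The variable $\langle w,w'\rangle$ has density $(1-z^2)^a/I(a)$. Hence
$$\mathbb E\,s^{-(d-3)/4}=I(3a/4)/I(a).$$
Finally, $(1-z^2)^{3/4}\le1-3z^2/4$, and a change of variables gives $I(3a/4)\le\frac2{\sqrt3}I(a)$. This proves (8). ∎

### A.3 Proof of Theorem 3.2

We hide the anchor set in one of many coordinates, in the spirit of the hide-and-seek problems of [18]. Let $G$ be uniform on $\{\pm1\}^J$, and let $Q_j=G(\cdot\mid x^{(j)}=1)$.

**Lemma A.2.** *For any $q\colon\{\pm1\}^J\to\mathbb R$, the Kolmogorov distances $K_j=\sup_y|Q_j(q\le y)-G(q\le y)|$ satisfy $\sum_{j=1}^JK_j^3\le1/4$.*

*Proof.* Sort the cube by the value of $q$, and assign its points to consecutive subintervals of $[0,1]$ of equal length. A uniform $U\in[0,1]$ then determines a point $x\sim G$. Set
$$H_j(t)=\mathbb E\big[x^{(j)}\mathbf 1(U\le t)\big].$$
Since $dQ_j/dG=1+x^{(j)}$, we have $K_j\le\max_t|H_j(t)|$.

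The function $H_j$ is 1-Lipschitz and vanishes at $0$ and $1$. So $|H_j|$ lies above a tent of height $K_j$ and slopes $\pm1$ contained in $[0,1]$. This gives $\int_0^1H_j^2\ge\frac23K_j^3$.

The coordinates are centred and orthonormal, so Bessel's inequality gives $\sum_jH_j(t)^2\le t(1-t)$. Integrating over $t$ yields $\frac23\sum_jK_j^3\le\frac16$. ∎

*Proof of Theorem 3.2.* The range of $k$ forces $d\ge20$. Let $J=2^d-1$ and $\mathcal X_0=\{\pm1\}^J$. Let $\mathcal A$ consist of $\mathcal X_0$ and the sets $A_j=\{x\in\mathcal X_0:x^{(j)}=1\}$. It has $2^d$ members, and hence VC dimension at most $d$.

Apply the construction of §A.1 with
$$\delta=\min\Big\{\tfrac16\sqrt{d/N},\ \alpha\kappa/2\Big\}.$$
The null has $Q=G$ and anchor set $\mathcal X_0$. Alternative $j$ has $F=G(\cdot\mid x^{(j)}=-1)$, $Q=Q_j$ and anchor set $A_j$. We mix uniformly over $j$.

Call a run successful if $\operatorname{err}<\tau\alpha\delta/(16\kappa)$, and define
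$$E=\{\hat\pi\ne1\ \text{ and }\ \sigma(x_s)>\sigma(x_h)\}.$$
By Lemma A.1, whatever $\lambda$ is used, success under the null implies $E$, and success under an alternative implies $E^c$. It remains to prove (7).

Let $D$ comprise $S_{\rm in}$, $S_{\rm mix}$ and the training randomness. Given $D$, the difference $\sigma(x_s)-\sigma(x_h)$ is an affine function of $\hat\pi/(1-\hat\pi)$, and this ratio is monotone on each side of $1$. Clipping is also monotone. So, given $D$, the event $E$ says that $\sum_{x\in S^*_{\rm in}}\hat q(x)$ lies in a union of at most two intervals.

Adding an independent variable cannot increase Kolmogorov distance. Replacing summands one at a time, the laws of this sum under $Q_j^k$ and $G^k$ are therefore within Kolmogorov distance $kK_j(D)$, where $K_j(D)$ is computed from $\hat q$. Thus the two conditional probabilities of $E$ differ by at most $4kK_j(D)$. By Lemma A.2 and Jensen's inequality,
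$$\frac1J\sum_jK_j(D)^2\le J^{-2/3}\qquad\text{for every }D.$$

Let $\mathcal L_j(D)$ be the likelihood ratio of $D$ under alternative $j$ against the null. By (6), $\mathbb E_0[\mathcal L_i\mathcal L_j]=1$ for $i\ne j$, and
$$\mathbb E_0[\mathcal L_j^2]\le e^{3N\delta^2}\le e^{d/12}\le J^{1/6}.$$
Applying the Cauchy–Schwarz inequality to each term below,
$$\begin{aligned}|\bar{\mathbf P}(E)-\mathbf P_0(E)|&\le4k\,\mathbb E_0\Big[\frac1J\sum_j\mathcal L_jK_j\Big]+\mathbb E_0\Big|\frac1J\sum_j\mathcal L_j-1\Big|\\&\le4k\,J^{1/12}J^{-1/3}+J^{-5/12}\ \le\ 5kJ^{-1/4}.\end{aligned}$$
Since $k\le2^{d/4}/30\le J^{1/4}/25$, this is at most $1/5$. ∎

### A.4 Proof of Theorem 4.1

We use three standard facts about a class of sets of VC dimension at most $d$. Here $C_1,C_2,B_3$ are absolute constants, and $\hat\mu$ is the empirical measure of $j$ independent draws from a distribution $\mu$.

**(F1) Relative deviations** ([3, Theorem 5.1] with Sauer's lemma). If $j\ge d$, then with probability at least $0.99$, every set $B$ in the class satisfies
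$$\mu(B)\le2\hat\mu(B)+C_1\phi(d/j),\qquad\hat\mu(B)\le2\mu(B)+C_1\phi(d/j).$$

**(F2) Chaining** (Dudley's bound [10, Chapter 13] with Haussler's packing bound [9]). Suppose the sets lie in a finite set $T$, and each has size at most $t|T|$, where $t\in(0,1]$. For independent centred variables $\xi_i\in[-1,1]$,
$$\mathbb E\max_B\Big|\sum_{i\in B}\xi_i\Big|\le C_2\sqrt{|T|\,d\,\phi(t)}.$$
Indeed, the entropy integral is at most a constant times $\sqrt{|T|}\int_0^{\sqrt t}\sqrt{d\log(e/z)}\,dz$.

**(F3) Uniform deviations** [3, §3]. With probability at least $0.99$, every set $B$ in the class satisfies $|\hat\mu(B)-\mu(B)|\le B_3\sqrt{d/j}$.

Set $B_1=2+C_1$, $B_2=8(8+10C_1)$ and $g=\log(e/\gamma)$. Below, $C$ denotes an absolute constant that may change from line to line.

If $N<4d$, then $k\le N$ gives $u\ge1/4$, and so $\Delta_d\ge1/4$. If $N$ is bounded, then $\Delta_d$ is again bounded below. The theorem is trivial in both cases. We therefore assume that $N\ge4d$ and that $N$ exceeds a large absolute constant.

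**Step 1: reduction to centred noise.** The pairs $(X_i,z_i)$ are i.i.d., with $X_i\sim\mu:=(P+M)/2$. Put
$$\theta(x)=\Pr(z_i=1\mid X_i=x)=\frac{dM}{d(P+M)}(x),\qquad\theta^*=\frac\pi{1+\pi}\le\frac12.$$
We have $M\ge\pi P$, with equality on $A^*$. Hence $\theta\ge\theta^*$ almost everywhere, with equality on $A^*$.

Represent $z_i=\mathbf 1(U_i\le\theta(X_i))$, where the $U_i$ are independent uniforms, independent of $X=(X_i)_{i\le n}$ and $S^*_{\rm in}$. Put $\xi_i=\mathbf 1(U_i\le\theta^*)-\theta^*$, and write $\xi(B)=\sum_{i\in B}\xi_i$. Then
$$z_i\ge\theta^*+\xi_i,\qquad\text{with equality if }X_i\in A^*.$$

Call $A\in V$ *eligible* if $|T_A|\ge N/16$ for the final $T$. Whenever $A^*$ is eligible, the last display gives
$$|\hat\theta-\theta^*|\le W:=\max_{A\text{ eligible}}\frac{|\xi(T_A)|}{|T_A|}.\tag{10}$$
Both $V$ and $T$ depend only on $X$ and $S^*_{\rm in}$. Conditionally on these, the $\xi_i$ remain independent and centred.

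**Step 2: peeling leaves many points.** Suppose $\eta\le1/2$. Then $\omega<1$, so $k>d$ and $\phi(d/k)\le\omega$. Apply (F1) to the strict sample and the complements of sets in $\mathcal A$. With probability at least $0.99$,
$$A^*\in V,\qquad Q(A^c)\le(4+3C_1)\,\omega\quad\text{for all }A\in V.\tag{11}$$

By (B2), $\mu\ge\frac\gamma2Q$. For the analysis only, *mark* each index $i$ independently with probability $\frac\gamma2\frac{dQ}{d\mu}(X_i)$. The number $K$ of marked indices is $\mathrm{Bin}(n,\gamma/2)$, so $K\ge N/4\ge d$ with probability at least $0.99$. Given the set of marked indices, the marked points are i.i.d. from $Q$. Since $k\le N$, on this event we also have
$$\phi(d/K)\le4\phi(d/N)\le4\omega.$$

Apply (F1) to the marked points, and combine it with (11). Except with a further probability $0.01$, every $A\in V$ excludes at most
$$(8+10C_1)\,\omega K=\tfrac18B_2\,\omega K$$
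marked points.

Let $j_0=\lceil3g/\eta\rceil\le4g/\eta=4/(B_2\omega)$. Any $j_0$ peeling steps remove at most $K/2$ marked points, and so leave $|T|\ge N/8$. But each step shrinks $T$ by a factor $1-\eta$ or more, so completing $j_0$ steps would leave
$$|T|\le e^{-3g}n=(\gamma/e)^3n<N/8.$$
Peeling therefore stops in fewer than $j_0$ steps, with
$$|T|\ge N/8,\qquad|T\setminus T_A|\le\eta|T|\quad\text{for all }A\in V.$$
In particular, every $A\in V$ has $|T_A|\ge|T|/2\ge N/16$. So $A^*$ is eligible.

**Step 3: the noise after peeling.** Continue with $\eta\le1/2$. Condition on $X$, $S^*_{\rm in}$ and the marks, on the event of Step 2. Write $\xi(T_A)=\xi(T)-\xi(T\setminus T_A)$. The first term does not depend on $A$, and (F2) applies to the second with $t=\eta$. Since $\phi(\eta)\le B_2\,g\,\phi(\omega)$,
$$\mathbb E\,W\le\frac2{|T|}\Big(\sqrt{|T|}+C_2\sqrt{|T|\,d\,\phi(\eta)}\Big)\le Cg\sqrt{\frac{1+d\,\phi(\omega)}N}.$$

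**Step 4: the case without peeling.** Suppose $\eta>1/2$, so that $T=[n]$ and $V=\mathcal A$. Since $\mu(A^*)\ge\gamma(1-\varepsilon)/2\ge\gamma/4$, the set $A^*$ is eligible with probability at least $0.99$.

Condition on $X$, and group the eligible sets by $|T_A|\in[m_j,2m_j)$, where $m_j=2^jN/16$ and $j\ge0$. Apply (F2) with $t=\min\{1,2m_j/n\}\ge\gamma/8$. The expected maximum of $|\xi(T_A)|$ in group $j$ is at most $C\sqrt{d\,g\,m_j}$. Dividing by $m_j$ and summing over $j$,
$$\mathbb E\,W\le C\sqrt{\frac{dg}N}\le Cg\sqrt{\frac{d\,\phi(\omega)}N},$$
where the last step uses $\phi(\omega)\ge\omega>1/(2B_2g)$.

The map $\theta\mapsto\theta/(1-\theta)$ is 4-Lipschitz on $[0,1/2]$. By (B3), clipping at $1-\kappa$ cannot increase the error. In either case, (10), Markov's inequality and the trivial bound $|\hat\pi-\pi|\le1$ now give
$$|\hat\pi-\pi|\le Cg\,\Delta_d$$
with probability at least $0.96$.

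**Step 5: the SCOD error.** Let $\zeta=B_3\sqrt{v/n}$. By (F3), with probability at least $0.97$, the empirical versions of $P(r=0)$, $M(r=0)$ and $\mathbb P_{\rm in}(y\ne h(x),\,r(x)=0)$ are all within $\zeta$ of their true values, uniformly over $\mathcal H$.

We have $O=P+(M-P)/(1-\pi)$, and $|M(B)-P(B)|\le1-\pi$ for every set $B$. Since $1-\hat\pi\ge\kappa$,
$$|\hat O(r=0)-O(r=0)|\le\zeta+\frac{2\zeta}\kappa+(1-\pi)\left|\frac1{1-\hat\pi}-\frac1{1-\pi}\right|\le\frac{3\zeta+|\hat\pi-\pi|}\kappa.$$
The same bound then holds for $|\hat R-R|$, uniformly over $\mathcal H$.

Every feasible pair in $\mathcal H$ meets the empirical constraint in step 7 of the algorithm. Every pair that meets this constraint has $M(r=1)\le b+2\zeta$. Consequently,
$$\operatorname{err}(\hat h,\hat r)\le\frac2\kappa\big(3\zeta+|\hat\pi-\pi|\big).$$
The total failure probability is at most $0.07$. ∎
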